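# Counting Large-Margin Labelings for Weakly Labeled SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly labeled SVMs compensate for missing labels by requiring a large margin on unlabeled data. This paper determines how much that requirement narrows down the classifier. For every subgaussian distribution on $\mathbb R^d$ and every margin $\gamma\le1$, we show that at most $\exp(d^{o(1)}/\gamma^2)$ well-separated hyperplanes have a nearly empty margin. The exponent is optimal up to the factor $d^{o(1)}$ for all $\gamma\ge d^{-1/2}$, whereas the classical radius-margin bound gives $d/\gamma^2$. Consequently, learning a hyperplane with margin $d^{-a}$ and bounded density near its boundary takes $d^{2a+o(1)}$ labels for every $0\le a\le1/2$, against $\Omega(d)$ without unlabeled data. The same exponent governs multi-instance learning and the number of large-margin clusterings. The proof rests on a local limit theorem for inner products that holds at nearly optimal resolution.

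## 1. Introduction

Inputs are usually much cheaper than their labels. Li et al. (2013) treat three forms of this shortage under one principle: among all admissible completions of the labels, prefer those with a large margin.

- *Some labels are missing.* In semi-supervised learning, the margin should shorten the list of classifiers from which the few labels must choose (Vapnik, 1998; Joachims, 1999).
- *Only bags are labeled.* In multi-instance learning, it should help to explain bag labels by instance labels (Andrews et al., 2003).
- *No labels are given.* In clustering, it should single out a few partitions (Xu et al., 2005).

Their WellSVM generates label vectors one at a time to solve a convex relaxation. Whether such a method can save labels, however well it optimizes, depends on a prior question: **how many essentially different large-margin labelings does the data have?** If there are $e^H$, about $H$ labels suffice to choose among them.

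The classical answer is $H\approx R^2/\gamma^2$, where $R$ is the radius of the data. For data with unit spread in each direction, $R^2$ is about $d$. This answer is then no better than ignoring the margin.

In this paper, we show that for subgaussian data the radius can be replaced by the spread in a single direction, at a cost of $d^{o(1)}$. No independence, isotropy or log-concavity is assumed. The resulting exponent is optimal for every margin, and it places the threshold for polynomial savings in labels at $\gamma=d^{-1/2}$. The results are statistical, and we do not claim a polynomial running time.

The paper proceeds as follows. Section 2 gives the setting and earlier bounds. Section 3 proves the counting theorem and derives a label generation procedure. Section 4 applies it to the three problems, and Section 5 concludes. The longer proofs are in the appendices.

Throughout, a prime denotes transpose, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the trace norm. We write $L=\log d$, $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. The vectors $Z,\tilde Z$ are standard Gaussian and independent of everything else. Constants $c,C>0$ may change between lines. They may depend on fixed accuracy parameters, but never on $d$, $\gamma$ or the distribution.

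## 2. Large-Margin Labelings

We consider classifiers $\operatorname{sign}(w'x)$ with $\|w\|=1$. The *margin region* of $w$ is $\{x:|w'x|<\gamma\}$. The data are scaled so that the following holds.

**Assumption 1.** $\mathbb E\exp((v'x)^2)\le2$ for every unit vector $v\in\mathbb R^d$.

In particular, $\mathbb E(v'x)^2\le1$ and $\mathbb E(v'x)^4\le2$.

We often use the Donsker–Varadhan formula

$$\log\mathbb E_\nu e^f=\sup_\pi\{\mathbb E_\pi f-\mathrm{KL}(\pi\|\nu)\},\tag{1}$$

and the Gaussian channel bound $I(X;X+Z)\le\frac12\operatorname{tr}\operatorname{Cov}X$. If $\mathbb E\exp((v'\zeta)^2)\le B$ for all unit $v$, then for any random variable $Y$,

$$\mathbb E\|\mathbb E[\zeta\mid Y]\|^2\le I(\zeta;Y)+\log B.\tag{2}$$

To see this, apply (1) to the law of $\zeta$ given $Y$, with $f=(v'\zeta)^2$ and $v$ parallel to the conditional mean (compare Russo and Zou, 2016).

### 2.1 Existing Bounds

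Earlier work falls into three groups. The first makes no distributional assumption. Vapnik (1998) bounds the logarithm of the number of large-margin labelings of $N$ points by $O(\min\{d,R^2/\gamma^2\}\log N)$. The same ratio controls the enumeration algorithm of Karnin et al. (2012). Balcan and Blum (2010) reduce semi-supervised label complexity to the covering number of the classifiers compatible with the unlabeled distribution. That is the quantity we bound. Without unlabeled data, a margin does not in general remove the linear dependence on $d$ (Sabato et al., 2013).

The second group studies cases in which the separator is identifiable. Ben-David et al. (2009) prove consistency when the lowest-density separator is unique. Cao and Vempala (2023) efficiently recover a slab deleted from an affine image of a log-concave product distribution. Diakonikolas et al. (2025) cluster subgaussian mixtures whose means are far apart relative to their spread. Here separators need not be unique, and the margin may be polynomially smaller than the spread.

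The third group is geometric. Chakrabarti and Regev (2012) prove anti-concentration of inner products between two large sets, at the scale of the standard deviation. We need a much finer scale. The closest analogue of our result is the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024). It shows that a lattice whose sublattices all have determinant at least one has at most $\exp(O(r^2\log^2d))$ points of norm at most $r$, for $r\ge1$. Our bound has the same quadratic dependence on $r=1/\gamma$, although no lattice structure is available.

To our knowledge, no earlier bound for general subgaussian data was polynomially smaller than $d$ at any polynomially small margin.

## 3. The Number of Low-Density Hyperplanes

We first state the bound and show that it is tight. We then develop the proof and turn it into a procedure.

### 3.1 Upper and Lower Bounds

**Theorem 1.** *For all $\alpha,\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $x$ satisfy Assumption 1 and let $0<\gamma\le1$. Let $\mathcal W$ be a set of unit vectors such that*

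$$\Pr(|w'x|<\gamma)\le c\gamma\quad\text{and}\quad\mathbb E(w'x-\tilde w'x)^2\ge\epsilon^2$$

*for all distinct $w,\tilde w\in\mathcal W$. Then*

$$\log|\mathcal W|\le C\,d^{\alpha}/\gamma^2.$$

The tolerance $c\gamma$ has the best possible order, since for Gaussian data every margin region has mass $O(\gamma)$. The exponent is also optimal.

**Proposition 1.** *Let $x$ be uniform on $\{\pm\frac12\}^d$, which satisfies Assumption 1. Let $\gamma\le\frac12$, and let $k$ be the largest odd integer at most $\min\{d,1/(4\gamma^2)\}$. There are at least $\exp(ck\log(2d/k))$ unit vectors with empty margin regions, any two of which have $\mathbb E(w'x-\tilde w'x)^2\ge\frac14$ and classify $x$ differently with probability at least $\frac18$. Each satisfies $\Pr(|w'x|\le s)\le4s$ for all $s>0$.*

**Proof.** Consider vectors with $k$ nonzero entries, each $\pm k^{-1/2}$. Then $2\sqrt k\,w'x$ is odd and takes each value with probability at most $k^{-1/2}$. This gives the margin and the last claim.

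A random such vector has inner product above $\frac12$ with a fixed one with probability at most $e^{-k/8}$, by Hoeffding's inequality. The probability is also at most $(4k/d)^{k/2}$, because the supports must share $k/2$ coordinates. Greedy selection therefore gives the stated number of vectors with pairwise distances at least one.

Finally, $\mathbb E[2x\operatorname{sign}(w'x)]=a_kw$, where $a_k\ge2^{-1/2}$ by Khintchine's inequality. By Bessel's inequality, the probability of disagreement is at least $a_k^2\|w-\tilde w\|^2/4\ge\frac18$. ∎

To prove Theorem 1, we show that a larger set $\mathcal W$ would support a random classifier $W$ whose first two moments are hard to change by reweighting. For a constant fraction of inputs, the score $W'x$ is then Gaussian down to resolution $\gamma$. It must therefore fall in the margin region with probability $\Omega(\gamma)$.

### 3.2 Rigid Mixtures of Classifiers

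Let $W$ have a finitely supported law $\nu$ on the unit sphere. Put

$$m=\mathbb EW,\qquad\xi=W-m,\qquad\Sigma=\mathbb E\xi\xi'.$$

Thus $\|\xi\|\le2$ and $\operatorname{tr}\Sigma\le1$. We also write $\nu$ for the law of $\xi$. We call $\nu$ *$\Lambda$-rigid* if every distribution $\pi$ satisfies

$$\max\{\|\mathbb E_\pi\xi\|^2,\ \|\mathbb E_\pi\xi\xi'-\Sigma\|_1^2\}\le\mathrm{KL}(\pi\|\nu)/\Lambda.\tag{3}$$

By (1), rigidity implies

$$\mathbb E_\nu e^{v'\xi}\le e^{\|v\|^2/(4\Lambda)}\quad\text{and}\quad\|\Sigma\|\le1/(2\Lambda).\tag{4}$$

The next argument is a variational form of the entropy-based conditioning of Raghavendra and Tan (2012) and Brandão and Harrow (2013).

**Proposition 2.** *Every finite set $\mathcal W$ of unit vectors supports a $\Lambda$-rigid distribution whose atoms are at most $(d+1)^{32\Lambda}/|\mathcal W|$.*

**Proof.** Let $\bar w=(1,w)/\sqrt2$ and $\rho_\pi=\mathbb E_\pi\bar w\bar w'$. With $H$ denoting Shannon entropy, let $\nu$ maximize

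$$\Phi(\pi)=H(\pi)+32\Lambda\operatorname{tr}(\rho_\pi\log\rho_\pi).$$

The uniform distribution shows that $\Phi(\nu)\ge\log|\mathcal W|-32\Lambda\log(d+1)$.

For $\pi$ on the support of $\nu$, put $\Psi(\pi)=H(\pi)+32\Lambda\operatorname{tr}(\rho_\pi\log\rho_\nu)$, taking the logarithm on the range of $\rho_\nu$. The quantum Pinsker inequality gives

$$\Phi(\pi)-\Psi(\pi)=32\Lambda\operatorname{tr}\rho_\pi(\log\rho_\pi-\log\rho_\nu)\ge16\Lambda\|\rho_\pi-\rho_\nu\|_1^2.$$

So $\nu$ also maximizes $\Psi$, and on its support it is the Gibbs distribution

$$\nu(w)=\exp\big(32\Lambda\,\bar w'(\log\rho_\nu)\bar w-\Phi(\nu)\big)\le e^{-\Phi(\nu)}.$$

This bounds the atoms. It also gives $\Psi(\pi)=\Phi(\nu)-\mathrm{KL}(\pi\|\nu)$, and hence $16\Lambda\|\rho_\pi-\rho_\nu\|_1^2\le\mathrm{KL}(\pi\|\nu)$.

Write $\xi=A\bar w$ with $A=\sqrt2\,[-m\ \ I]$, so that $\|A\|\le2$. Then $\mathbb E_\pi\xi\xi'-\Sigma=A(\rho_\pi-\rho_\nu)A'$, and $\mathbb E_\pi\xi$ is the first column of $\sqrt2A(\rho_\pi-\rho_\nu)$. Inequality (3) follows. ∎

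### 3.3 Gaussian Behavior of Rigid Mixtures

Sums of rigid vectors are close to Gaussian. This survives conditioning on an exponentially unlikely event, provided the resulting drift is subtracted.

**Proposition 3.** *Let $\nu$ be $\Lambda$-rigid and $0<r\le\sqrt\Lambda$. Suppose that the joint law of $\xi_1,\dots,\xi_K$ has relative entropy at most $Kr^2$ with respect to $\nu^{\otimes K}$. Put $b_k=\mathbb E[\xi_k\mid\xi_{<k}]$ and $M=\sum_k(\xi_k-b_k)$, and let $G\sim\mathcal N(0,K\Sigma)$. Then*

$$\mathrm{KL}\big(rM+\sqrt2Z\ \big\|\ rG+\sqrt2Z\big)\le CKr^3/\sqrt\Lambda.$$

The proof is in Appendix A. A first consequence is that scores with small variance also have light tails.

**Proposition 4.** *Let $x$ satisfy Assumption 1, let $\nu$ be $\Lambda$-rigid, and let $1\le L\le\theta^2\le\Lambda$ and $\delta>0$. Put $u=CL\theta(\sqrt\delta+(\theta^2/\Lambda)^{1/6})$ for a sufficiently large absolute constant $C$. Then*

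$$\Pr_x\big(x'\Sigma x\le\delta\ \text{ and }\ \nu(\xi'x>u)\ge e^{-\theta^2}\big)\le d^{-3}.$$

**Proof.** Call a jointly distributed pair $(\xi,z)$ *admissible* if

$$\sup_{\|v\|=1}\mathbb Ee^{(v'z)^2}\le d^4,\qquad\mathbb Ez'\Sigma z\le\delta,\qquad\mathbb E\,\mathrm{KL}(\operatorname{law}(\xi\mid z)\|\nu)\le\theta^2.$$

If the claim fails, let $z$ be $x$ conditioned on the displayed event, and draw $\xi$ from $\nu$ conditioned on $\xi'z>u$. This pair is admissible. It therefore suffices to show that every admissible pair has $\mathbb E\xi'z\le u$.

Let $R^2=\mathbb E\|z\|^2\le4dL$. If $R^2\le32\theta^2$, then (3) gives $\mathbb E\xi'z\le6\theta^2/\sqrt\Lambda$.

Otherwise put $K=\lfloor R^2/(4\theta^2)\rfloor$, so that $R^2\le8K\theta^2$. Draw $K$ copies of $\xi$, independent given $z$. Then

$$I(z;\xi_1,\dots,\xi_K)+\mathrm{KL}(\operatorname{law}(\xi_1,\dots,\xi_K)\|\nu^{\otimes K})\le K\theta^2.$$

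Apply Proposition 3 with $r=(\theta^2\sqrt\Lambda)^{1/3}\in[\theta,\sqrt\Lambda]$. The law of $rM+\sqrt2Z$ given $z$ has expected relative entropy at most $CK\theta^2$ with respect to $\mathcal N(0,Kr^2\Sigma+2I)$. Using (1) with linear functions and then Cauchy–Schwarz,

$$r\,\mathbb EM'z\le C\sqrt{K\theta^2}\sqrt{Kr^2\delta+2R^2}.$$

Hence $\mathbb EM'z\le K\Delta$, where $\Delta=C\theta(\sqrt\delta+(\theta^2/\Lambda)^{1/6})$.

Let $z_k=\mathbb E[z\mid\xi_{<k}]$. Since $\mathbb Eb_k'z=\mathbb E\xi_k'z_k$, some $k$ satisfies

$$\mathbb E\xi'z\le\Delta+\mathbb E\xi_k'z_k.$$

The pair $(\xi_k,z_k)$ is admissible by Jensen's inequality and convexity of relative entropy. By (2), $\mathbb E\|z_k\|^2\le K\theta^2+4L\le R^2/2$. After $O(L)$ repetitions we reach the first case, which proves the bound. ∎

### 3.4 A Local Limit Theorem

Let $\varphi(z)=\mathbb E_\nu e^{\mathrm i\xi'z}$. For a fixed input, $t\mapsto\varphi(tx)$ is the characteristic function of the centered score. In the next two propositions $x$ satisfies Assumption 1.

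**Proposition 5 (low frequencies).** *Let $d\ge3$ and let $\nu$ be $\Lambda$-rigid with $1\le\Lambda\le d^2$. If $T\ge1$ and $|t|\le T$, then*

$$\mathbb E_x\big|\varphi(tx)-e^{-t^2x'\Sigma x/2}\big|\le CT^3L^2\Lambda^{-1/8}.$$

**Proposition 6 (high frequencies).** *Fix $\alpha\in(0,1)$ and $0<a<A$. There is a constant $C_0$ such that the following holds for all large $d$. Let $d^{-1/2}\le\gamma\le1$, let $\nu$ be $\Lambda$-rigid with $\Lambda=d^\alpha/\gamma^2$, and put*

$$\mathcal G=\{x:\ a\le x'\Sigma x\le A,\ \|x\|^2\le Ad\}.$$

*Then $\mathbb E_x[\mathbf 1_{\mathcal G}|\varphi(tx)|]\le d^{-2}$ whenever $L^{C_0}\le|t|\le4/\gamma$.*

The proofs are in Appendices B and C. Proposition 6 is the source of the optimal exponent, since it reaches frequencies almost as large as $\sqrt\Lambda$.

**Proof of Theorem 1.** The members of $\mathcal W$ are $\epsilon$-separated in Euclidean norm, so $|\mathcal W|\le(3/\epsilon)^d$. We may therefore assume that $d$ is large and $\gamma\ge d^{-1/2}$. We may also assume that $\gamma$ is at most a small constant $\gamma_0$. For larger $\gamma$, apply the result at $\gamma_0$ after replacing $c$ by $c\gamma_0$.

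Let $\Lambda=d^\alpha/\gamma^2$ and suppose that $|\mathcal W|\ge2(d+1)^{32\Lambda}$. Proposition 2 gives a $\Lambda$-rigid $\nu$ with atoms at most $\frac12$. For independent $W,\tilde W\sim\nu$,

$$\mathbb Ex'\Sigma x=\tfrac12\mathbb E(W'x-\tilde W'x)^2\ge\epsilon^2/4.$$

Also $\mathbb E(x'\Sigma x)^2\le2$. Take $a=\epsilon^2/8$ and a large constant $A$. By the Paley–Zygmund and Markov inequalities, $\mathcal G_0=\mathcal G\cap\{|m'x|\le A\}$ has probability at least $\epsilon^4/256$.

Consider $f(s)=(1-s^2)(\sin s/s)^4$. This integrable function satisfies $f\le\mathbf 1_{(-1,1)}$ and $\int f=\pi/6$. Its Fourier transform is bounded and supported on $[-4,4]$.

Let $g_x\sim\mathcal N(m'x,x'\Sigma x)$. As $\gamma\to0$, the quantity $\gamma^{-1}\mathbb Ef(g_x/\gamma)$ tends to $\pi/6$ times the density of $g_x$ at zero, uniformly over $x\in\mathcal G_0$. Hence $\mathbb Ef(g_x/\gamma)\ge c_1\gamma$ on $\mathcal G_0$ for $\gamma\le\gamma_0$, where $c_1$ and $\gamma_0$ depend only on $\epsilon$.

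Put $T=L^{C_0}$. Fourier inversion and Propositions 5 and 6 give

$$\begin{aligned}
\mathbb E_x\mathbf 1_{\mathcal G_0}\big|\mathbb E_\nu f(W'x/\gamma)-\mathbb Ef(g_x/\gamma)\big|
&\le C\gamma\int_{|t|\le4/\gamma}\mathbb E_x\mathbf 1_{\mathcal G_0}\big|\varphi(tx)-e^{-t^2x'\Sigma x/2}\big|\,dt\\
&\le C\gamma\Big(T^4L^2d^{-\alpha/8}+\frac1{\gamma d^2}+\int_T^\infty e^{-at^2/2}dt\Big).
\end{aligned}$$

The bracket tends to zero as $d\to\infty$. Thus

$$\Pr(|W'x|<\gamma)\ge\mathbb E[\mathbf 1_{\mathcal G_0}f(W'x/\gamma)]\ge c_1\epsilon^4\gamma/512.$$

For small $c$ this contradicts the hypothesis on $\mathcal W$. So $\log|\mathcal W|\le Cd^\alpha\log(d+1)/\gamma^2$, and replacing $\alpha$ by $\alpha/2$ finishes the proof. ∎

### 3.5 Generating the Labelings

Closeness of scores implies agreement of labels only if the data do not pile up just outside the margin. Fix a constant $B\ge4$. We call a unit vector $w$ a *$\gamma$-separator* if

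$$\Pr(|w'x|<\gamma)=0\quad\text{and}\quad\Pr(|w'x|\le s)\le Bs\ \text{ for all }s>0.$$

The vectors in Proposition 1 are $\gamma$-separators. Like WellSVM, the following procedure grows a working set one classifier at a time.

> **Algorithm 1.** Label generation from unlabeled points $x_1,\dots,x_N$, with tolerance $\rho$.
>
> 1. Set $\mathcal C=\emptyset$.
> 2. Find a unit $w$ with $|w'x_i|\ge\gamma$ for all $i$ and $\frac1N\sum_i(w'x_i-v'x_i)^2>\rho^2$ for all $v\in\mathcal C$.
> 3. If one exists, add it to $\mathcal C$ and return to step 2. Otherwise output $\mathcal C$.

Step 2 is a non-convex problem and may take exponential time.

**Theorem 2.** *Fix $\alpha,\epsilon\in(0,1)$. Let $x$ satisfy Assumption 1 and let $\gamma\le1$. Run Algorithm 1 with a suitable constant $\rho$ on $N\ge C(d/\gamma)\log(2/\gamma)$ independent points. With probability at least $0.9$, we have $\log|\mathcal C|\le Cd^\alpha/\gamma^2$, and every $\gamma$-separator disagrees with some member of $\mathcal C$ on at most $\epsilon$ of the distribution.*

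**Proof.** Margin regions have VC dimension $O(d)$. By the net theorem of Haussler and Welzl (1987), with probability $0.95$ every margin region of mass above $c\gamma$ contains a sample point. With probability $0.95$, the empirical second-moment matrix is within $\rho^2/8$ of $\mathbb Exx'$ in operator norm (Vershynin, 2018).

On these events, $\mathcal C$ satisfies the hypotheses of Theorem 1 with separation $\rho/\sqrt2$. This bounds its size.

Almost surely, every $\gamma$-separator $w$ meets the margin constraints in step 2. At termination, some $v\in\mathcal C$ therefore has $\mathbb E(w'x-v'x)^2\le2\rho^2$. The two classifiers disagree with probability at most $Bs+2\rho^2/s^2$ for every $s>0$. Take $s=\epsilon/(2B)$ and $\rho^2=\epsilon s^2/4$. ∎

## 4. Three Problems with Weak Labels

In this section we fix $\alpha\in(0,1)$ and $\epsilon<1/16$. We take $\gamma\le\frac12$ and $d$ large, and let $k$ be as in Proposition 1. Learners output a hyperplane and must succeed with probability $3/4$.

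### 4.1 Semi-Supervised Learning

**Theorem 3.** *Consider learning a $\gamma$-separator to error $\epsilon$ under an unknown distribution satisfying Assumption 1.*

*(a) $Cd^\alpha/\gamma^2$ labeled examples and $C(d/\gamma)\log(2/\gamma)$ unlabeled examples suffice. With arbitrary label noise, they give error within $\epsilon$ of the best $\gamma$-separator.*

*(b) $ck\log(2d/k)$ labels are necessary, even for a learner that knows the input distribution and chooses its queries adaptively.*

*(c) Without unlabeled data, more than $d/100$ random labeled examples are necessary.*

**Proof.** (a) Apply Theorem 2 with accuracy $\epsilon/2$ and choose the member of $\mathcal C$ with the fewest labeled errors. By Hoeffding's inequality, $C(1+\log|\mathcal C|)/\epsilon^2$ labels suffice.

(b) Draw the target uniformly from the family in Proposition 1. Once the learner's randomness is fixed, $n$ labels produce at most $2^n$ outputs. Each output is within $\epsilon$ of at most one target. So $2^n$ must be at least three quarters of the size of the family.

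(c) Draw $w$ uniformly from the sphere. Let $y$ be a uniform sign and $x=\frac12(yw+(I-ww')Z)$. Assumption 1 holds, and $w$ is a $\gamma$-separator.

Given $n\le d/100$ examples, let $X$ have rows $2y_ix_i'$. Then $Xw=\mathbf 1$, and $XX'$ dominates the Gram matrix of an $n\times(d-1)$ standard Gaussian matrix. Hence $XX'\succeq(d/2)I$ with probability $1-o(1)$. The projection of $w$ on the row space then has squared norm $\mathbf 1'(XX')^{-1}\mathbf 1\le1/50$.

By rotation invariance, the remaining component of $w$ has a uniformly random direction given the data. Any unit output $v$ thus has $|v'w|\le\frac14$ with probability $1-o(1)$. In that case its error exceeds $\frac13$. ∎

For $\gamma=d^{-a}/2$, the semi-supervised label complexity is therefore

$$d^{\min\{2a,\,1\}+o(1)},$$

where the upper bound for $a>\frac12$ is the usual VC bound.

### 4.2 Multi-Instance Learning

Let each bag contain a fixed number $b$ of instances. Each instance is distributed as $x$, with arbitrary dependence inside a bag. A bag is positive when some instance is classified as positive by a target $\gamma$-separator.

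Run Algorithm 1 with accuracy $\epsilon/(2b)$ on one instance from each unlabeled bag. By a union bound, some member of $\mathcal C$ mislabels at most $\epsilon/2$ of the bags. As in Theorem 3(a), $Cd^\alpha/\gamma^2$ bag labels then give bag error $\epsilon$. Bags of identical instances inherit both lower bounds of Theorem 3.

### 4.3 Clustering

Without labels, the most one can ask for is a list that approximates every large-margin clustering. For $\gamma=d^{-a}/2$ with $0\le a\le\frac12$, Theorem 2 lists all $\gamma$-separators, up to disagreement $\epsilon$, with $\exp(d^{2a+o(1)})$ entries. By Proposition 1, the power $2a$ cannot be reduced. The partitions in that proposition are exactly balanced, so a class balance constraint does not change the answer.

## 5. Conclusion

For subgaussian data, a margin of width $\gamma$ on unlabeled examples leaves at most $d^{o(1)}/\gamma^2$ bits of uncertainty about the classifier, and about $\min\{d,1/\gamma^2\}$ bits can remain. This determines, up to a subpolynomial factor, the worst-case value of the principle behind weakly labeled SVMs on such data.

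Three questions remain open. The factor $d^{o(1)}$ may be reducible to $\log d$, as Proposition 1 suggests. The density condition in the definition of a separator, which Theorem 1 does not use, may be unnecessary for learning too. Finally, we do not know whether a convex method can generate the list in time comparable to its size.

## Appendix A. Proof of Proposition 3

We use Gaussian filtering, as in stochastic localization (Eldan, 2013), followed by Lindeberg's replacement argument. Let $U$ have a $1$-Lipschitz gradient.

**One summand.** Let $\xi\sim\pi$, and put $V=\xi-\mathbb E_\pi\xi$ and $\eta^2=(\mathrm{KL}(\pi\|\nu)+r^2)/\Lambda$. We claim that

$$\Big|\mathbb EU(rV+Z)-\mathbb EU(Z)-\frac{r^2}2\operatorname{tr}\big(\Sigma\,\mathbb E\nabla^2U(Z)\big)\Big|\le r^2(\eta+\eta^2).\tag{5}$$

Fix $s\in[0,r]$. Observe $Y_t=tsV+B_t$ for $t\le1$, where $B$ is a Brownian motion. Let $m_t$ and $C_t$ be the posterior mean and covariance of $V$. The filtering equations (Liptser and Shiryaev, 2001) state that $\tilde B_t=Y_t-s\int_0^tm_v\,dv$ is a Brownian motion in the observation filtration, and that $dm_t=sC_t\,d\tilde B_t$.

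The posterior law of $\xi$ has expected relative entropy $\mathrm{KL}(\pi\|\nu)+I(\xi;Y_t)\le\Lambda\eta^2$ with respect to $\nu$. So (3) gives

$$\mathbb E\|m_t\|^2\le\eta^2,\qquad\mathbb E\|C_t-\Sigma\|_1\le\eta+\eta^2.\tag{6}$$

Now $\mathbb EV'\nabla U(Y_1)=\mathbb Em_1'\nabla U(Y_1)$. Replacing $Y_1$ by $\tilde B_1$ changes the right side by at most $s\eta^2$. By the Clark–Ocone formula,

$$\mathbb Em_1'\nabla U(\tilde B_1)=s\int_0^1\mathbb E\operatorname{tr}(C_tA_t)\,dt,\qquad A_t=\mathbb E[\nabla^2U(\tilde B_1)\mid\tilde B_t].$$

Since $\|A_t\|\le1$, (6) yields

$$\big|\mathbb EV'\nabla U(sV+Z)-s\operatorname{tr}(\Sigma\,\mathbb E\nabla^2U(Z))\big|\le s(\eta+2\eta^2).$$

Integrating over $s$ proves (5).

The same proof applies to $V\sim\mathcal N(0,\Sigma)$ with $\eta^2=r^2/\Lambda$. In that case $C_t=\Sigma(I+ts^2\Sigma)^{-1}$, and both quantities in (6) are at most $r^2\operatorname{tr}\Sigma^2\le\eta^2$ by (4).

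**The sum.** Replace the summands of $M$ by independent $\mathcal N(0,\Sigma)$ vectors, starting with the last. At step $k$, condition on $\xi_{<k}$ and on the Gaussians already inserted. Apply (5) to a translate of $U$, once for each version of the summand. The main terms cancel. By the chain rule, the average of $\mathbb E\eta^2$ over the steps is at most $2r^2/\Lambda\le2$. Therefore

$$|\mathbb EU(rM+Z)-\mathbb EU(rG+Z)|\le CKr^3/\sqrt\Lambda.\tag{7}$$

**Relative entropy.** For bounded Lipschitz $f$, let $Qf(y)=\inf_z\{f(z)+\|y-z\|^2/2\}$. The function

$$U(y)=\sup_z\{Qf(z)-\|y-z\|^2\}$$

satisfies $Qf\le U\le f$ and has a $2$-Lipschitz gradient (Lasry and Lions, 1986). By Kantorovich duality, half the squared $2$-Wasserstein distance between $X$ and $\tilde X$ is $\sup_f\{\mathbb EQf(X)-\mathbb Ef(\tilde X)\}$. So (7) gives a coupling of $rM+Z$ and $rG+Z$ with mean squared distance at most $CKr^3/\sqrt\Lambda$. This comparison of metrics is known; see Bołbotowski and Bouchitté (2025).

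Add a further standard Gaussian to both vectors. By convexity, their relative entropy is at most half of that mean squared distance. ∎

## Appendix B. Proof of Proposition 5

Let $J=\lceil2\log_2d\rceil$ and $\lambda_j=2^{-j}$. For $0\le j<J$, let $P_j$ project on the eigenvectors of $\Sigma$ with eigenvalues in $(\lambda_j/2,\lambda_j]$. Let $P_J$ project on the remaining ones. We write $P_{<j}$ and so on for sums of these projections. Every nonzero block satisfies

$$\operatorname{rank}P_j\le2/\lambda_j,\qquad\lambda_j\le1/\Lambda.\tag{8}$$

Put $V=t\xi$, $\Gamma=t^2\Sigma$, $\psi(z)=\varphi(tz)$ and $R(z)=\nabla\psi(z)+\psi(z)\Gamma z$. Move from $0$ to $x$ along the segments $z=P_{<j}x+sP_jx$, $0\le s\le1$. On such a segment, the derivative of

$$\psi(z)\exp\big((z'\Gamma z-x'\Gamma x)/2\big)$$

has modulus at most $|x'P_jR(z)|$. There are $O(L)$ segments, so it suffices to prove, for fixed $j$ and $s$, that

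$$\mathbb E|x'P_jR(z)|\le CT^2\sqrt\beta,\qquad\beta=T(L/\Lambda)^{1/4}.\tag{9}$$

We may assume $\beta\le1$, since otherwise the proposition is trivial. We may also assume $P_j\ne0$.

**Adding complex noise.** Let

$$N=\beta^{-1}\sum_{i\le j}(\lambda_j/\lambda_i)^{1/2}P_i,\qquad g=N^{1/2}(Z+\mathrm i\tilde Z)/\sqrt2.$$

The function $R$ is entire and $g$ is invariant under multiplication by a phase. Hence $R(z)=\mathbb E_gR(z+g)$. The channel bound and (8) give

$$I(x;z+g)\le\beta\sum_{i\le j}\frac2{\lambda_i}\Big(\frac{\lambda_i}{\lambda_j}\Big)^{1/2}\le\frac{7\beta}{\lambda_j}.$$

Choose $h(x)$ of modulus one such that $|x'P_jR(z)|=h(x)x'P_jR(z)$. Apply (2) to the real and imaginary parts of $h(x)x$, with $Y=z+g$. Since $\lambda_j\le\beta$, Cauchy–Schwarz gives

$$\mathbb E|x'P_jR(z)|\le C\sqrt{\beta/\lambda_j}\,\big(\mathbb E\|P_jR(z+g)\|^2\big)^{1/2}.$$

So (9) follows once we show

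$$\mathbb E\|P_jR(z+g)\|^2\le CT^4\lambda_j.\tag{10}$$

**Preliminary estimates.** Let $\tilde V$ be an independent copy of $V$, and put $\omega=V'N\tilde V$. Then $\mathbb E_g[e^{\mathrm iV'g}\,\overline{e^{\mathrm i\tilde V'g}}]=e^\omega$. By (4), $\mathbb Ee^{u\omega}\le e^{u^2\beta^2/L}$ for real $u$. Consequently

$$\Pr(|\omega|>10\beta)\le2d^{-25},\qquad\mathbb Ee^{2|\omega|}\le C,\qquad\mathbb E|e^\omega-1|\le C\beta.$$

Direct calculation gives $\mathbb E\omega^2=\operatorname{tr}(\Gamma^2N^2)\le T^4\lambda_j/\beta^2$ and $\mathbb E(V'P_j\tilde V)^2=\operatorname{tr}(\Gamma^2P_j)\le T^4\lambda_j$.

Write $\chi=e^{\mathrm iV'z}$ and $H=\mathbb E_\nu[\chi(VV'-\Gamma)]$. For a real function $|f|\le1$, the law with density $1+(f-\mathbb E_\nu f)/2$ has relative entropy at most $\log2$ with respect to $\nu$. Applying (3) with $f$ the real and imaginary parts of $\chi$ gives $\|H\|_1\le4T^2/\sqrt\Lambda$. Cauchy–Schwarz gives

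$$\|P_jHN\|\le2\|\Gamma^{1/2}P_j\|\,\|\Gamma^{1/2}N\|\le2T^2\lambda_j/\beta.$$

**Proof of (10).** The vector $P_jR(z+g)$ is the sum of five terms. We bound the mean squared norm of each.

1. For $\mathrm i\mathbb E_\nu[\chi P_jV]$, the bound is $\|\Gamma P_j\|\le T^2\lambda_j$.

2. For $\psi(z+g)\Gamma P_jz$, we have $\mathbb E_g|\psi(z+g)|^2\le\mathbb Ee^\omega\le C$ and $\mathbb E\|\Gamma P_jz\|^2\le T^4\lambda_j$.

3. For $-P_jHg$, the bound is $\|P_jHN\|\,\|H\|_1\le8T^4\lambda_j/(\beta\sqrt\Lambda)\le8T^4\lambda_j$.

4. The fourth term is $F(g)\Gamma P_jg$, where $F(g)=\psi(z+g)-\psi(z)$. For real $v$, Gaussian integration by parts gives
$$\mathbb E|v'g|^2|F|^2=(v'Nv)\,\mathbb E|F|^2+\mathbb E|v'N\nabla F|^2.$$
Here $\mathbb E|F|^2\le\mathbb E|e^\omega-1|\le C\beta$ and $\mathbb E\|\nabla F\|^2\le CT^2$. Summing over the rows $v$ of $\Gamma P_j$ gives $CT^4\lambda_j+CT^6\lambda_j^2/\beta^2$, which is at most $CT^4\lambda_j$ by (8).

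5. For $\mathrm i\mathbb E_\nu[\chi P_jV(e^{\mathrm iV'g}-1-\mathrm iV'g)]$, the bound is $\mathbb E[|V'P_j\tilde V|\,|e^\omega-1-\omega|]$. On $|\omega|\le10\beta$, the last factor is at most $C\beta|\omega|$, and Cauchy–Schwarz gives $CT^4\lambda_j$. The complementary event contributes at most $CT^2d^{-12}\le CT^2\lambda_j$.

This proves (10). ∎

## Appendix C. Proof of Proposition 6

The idea is as follows. If a Fourier coefficient is large, then a long sum of copies of $\xi$ lands fairly often in a set that a Gaussian almost never visits. Proposition 3 rules this out.

We keep the projections $P_j$ of Appendix B. By symmetry we take $t>0$.

**Step 1: choosing a scale.** Let $h=\lfloor(\alpha/10)\log_2d\rfloor$ and $D=2^h\le d^{\alpha/10}$. Define

$$p_0=\frac a{J+1},\qquad p_{i+1}=\frac{p_i^2}{L^{12}(J+1)}.$$

For $x\in\mathcal G$, choose $j_0$ with $x'\Sigma P_{j_0}x\ge p_0$. Given $j_i$, stop if $x'\Sigma P_{>j_i+h}x\le p_i^2/L^{12}$. Otherwise choose $j_{i+1}>j_i+h$ with $x'\Sigma P_{j_{i+1}}x\ge p_{i+1}$. This stops within $J/h=O(1)$ steps.

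Thus $\mathcal G$ splits into $O(L)$ classes. On each class $\mathcal A$ there are fixed $j$ and $p\in[L^{-C},1]$ such that, with $\Pi=P_{\le j+h}$ and $\Pi^\perp=I-\Pi$,

$$x'\Sigma P_jx\ge p,\qquad x'\Sigma\Pi^\perp x\le p^2/L^{12}.\tag{11}$$

It suffices to bound the contribution of each class by $Cd^{-3}$.

We have $j<J$, because $x'\Sigma P_Jx\le A/d$. Put $n=p/\lambda_j$, so that $n\ge d^{\alpha/2}$ by (8). On $\mathcal A$,

$$\|P_jx\|^2\ge n,\qquad\|\Pi x\|^2\le2AD/\lambda_j.\tag{12}$$

The second inequality follows from $x'\Sigma x\le A$ if $j+h<J$, and from $\|x\|^2\le Ad$ otherwise.

Set

$$\theta=\frac{tp}{L^2},\qquad K=\Big\lceil\frac1{t^2\lambda_j}\Big\rceil,\qquad\tau^2=\frac p{DL}.$$

Choose $C_0$ so that $\theta\ge L^2$ for every class. Since $t^2\lambda_j\le16d^{-\alpha}$,

$$Kt^2p\le2n,\qquad Kt\theta\le2n/L^2,\qquad K\theta^2\le2n/L^4.\tag{13}$$

Let $\mathcal A_t$ consist of those $x\in\mathcal A$ with $\mathbb E_\nu e^{\theta|\xi'\Pi x|}\le e^{2\theta^2}$. Assumption 1 bounds the average of the left side by $2e^{\theta^2}$. So $\Pr(\mathcal A\setminus\mathcal A_t)\le2e^{-\theta^2}$.

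In Steps 2–4 we prove that every complex function $f$ with $|f|\le1$ satisfies

$$\mathbb E_x\mathbf 1_{\mathcal A_t}\big|\mathbb E_\nu f(\xi)e^{\mathrm it\xi'\Pi x}\big|\le e^{-\theta^2}.\tag{14}$$

**Step 2: passing to a sum.** Suppose that (14) fails, and call the inner expectation $\psi(x)$. By Jensen's inequality, $\mathbb E\mathbf 1_{\mathcal A_t}|\psi|^K\ge e^{-K\theta^2}$. Choose $\kappa$ with $|\kappa|\le\mathbf 1_{\mathcal A_t}$ and $\kappa\psi^K=\mathbf 1_{\mathcal A_t}|\psi|^K$. Define the entire function

$$F(y)=\mathbb E_x\,\kappa(x)e^{\mathrm iy'\Pi x}.$$

For independent $\xi_k\sim\nu$ and $S=\sum_{k\le K}\xi_k$, we have $\mathbb E[F(tS)\prod_kf(\xi_k)]\ge e^{-K\theta^2}$. Since $|F|\le1$ on $\mathbb R^d$, the event

$$|F(tS)|\ge\tfrac12e^{-K\theta^2}\tag{15}$$

has probability at least $\frac12e^{-K\theta^2}$. Until the end of Step 4, condition the $\xi_k$ on this event.

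Let $I_k$ be the relative entropy, with respect to $\nu$, of the law of $\xi_k$ given $\xi_{<k}$. By the chain rule, $\mathbb E\sum_kI_k\le2K\theta^2$. Write $S=M+b$ as in Proposition 3, with $b=\sum_kb_k$.

We apply that proposition with $r=t/\tau$, which satisfies $2\theta^2\le r^2\le\Lambda$. By (13),

$$\mathrm{KL}\big(tM+\sqrt2\tau Z\ \big\|\ tG+\sqrt2\tau Z\big)\le\frac{Cn}p\Big(\frac{DL}p\Big)^{3/2}d^{-\alpha/2}=o(n).\tag{16}$$

**Step 3: removing the drift.** For $x\in\mathcal A_t$, (1) gives $\theta|b_k'\Pi x|\le I_k+2\theta^2$. Therefore

$$\sup_{x\in\mathcal A_t}|tb'\Pi x|\le Q:=\frac t\theta\Big(\sum_kI_k+2K\theta^2\Big),\qquad\mathbb EQ\le\frac{8n}{L^2}.$$

Let $\ell=\lceil e^2Q+K\theta^2+2\rceil$, so that $\mathbb E\ell\le Cn/L^2$. In the formula for $F(tM+tb)$, replace $e^{\mathrm itb'\Pi x}$ by its Taylor polynomial of degree $\ell-1$. The error is at most $(eQ/\ell)^\ell\le\frac14e^{-K\theta^2}$.

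For a word $u=(u_1,\dots,u_s)$ over $\{1,\dots,d\}$, define

$$F_u(y)=\mathbb E_x\Big[\kappa(x)\prod_{i\le s}\frac{(\Pi x)_{u_i}}d\ e^{\mathrm iy'\Pi x}\Big],\qquad q(u)=2^{-s-1}d^{-s}.$$

The weight in $F_u$ has modulus at most $\mathbf 1_{\mathcal A_t}$, and $\sum_uq(u)=1$.

The truncated expression is a linear combination of the $F_u(tM)$ over words shorter than $\ell$. Since $\|tb\|\le2Kt\le8d^2$, the moduli of its coefficients sum to at most $d^{4\ell}$. By (15), some such word $u$, depending on the $\xi_k$, has

$$|F_u(tM)|\ge\tfrac14e^{-K\theta^2}d^{-4\ell}.$$

For this random word, (13) gives

$$\mathbb E\log\big(q(u)|F_u(tM)|^2\big)\ge-Cn/L.\tag{17}$$

**Step 4: distinguishing the sum from a Gaussian.** Define the deterministic function

$$\Theta(y)=\sum_uq(u)\,\mathbb E\big|F_u(y+\mathrm i\sqrt2\tau\tilde Z)\big|^2.$$

The function $\log|F_u|$ is subharmonic on every complex line, and $Z+\mathrm i\tilde Z$ is invariant under multiplication by a phase. Hence

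$$\log|F_u(y)|\le\mathbb E\log\big|F_u\big(y+\sqrt2\tau(Z+\mathrm i\tilde Z)\big)\big|.$$

Together with (17) and Jensen's inequality, this gives

$$\mathbb E\log\Theta(tM+\sqrt2\tau Z)\ge-Cn/L.\tag{18}$$

For the Gaussian, expand $|F_u|^2$ using an independent copy $\tilde x$ of $x$, and integrate over $G$, $Z$ and $\tilde Z$. Since $Kt^2\Pi\Sigma\Pi\succeq P_j/2$,

$$\mathbb E\Theta(tG+\sqrt2\tau Z)\le\mathbb E\Big[\mathbf 1_{\mathcal A}(x)\mathbf 1_{\mathcal A}(\tilde x)\exp\Big(\tau^2\|\Pi(x+\tilde x)\|^2-\tfrac14\|P_j(x-\tilde x)\|^2\Big)\Big].$$

The first term in the exponent is at most $8An/L$ by (12). For the second, fix $x$ and put $v=P_jx/\|P_jx\|$. Then

$$\tfrac14\|P_j(x-\tilde x)\|^2\ge\tfrac14(\|P_jx\|-v'\tilde x)^2\ge\tfrac15\|P_jx\|^2-(v'\tilde x)^2.$$

Assumption 1 and (12) now give

$$\log\mathbb E\Theta(tG+\sqrt2\tau Z)\le-n/5+Cn/L.\tag{19}$$

By (1), (18) and (19), the relative entropy in (16) is at least $n/6$. This contradiction proves (14).

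**Step 5: restoring the remaining scales.** Apply Proposition 4 to $\pm\Pi^\perp x$ with $\delta=p^2/L^{12}$, as (11) allows. Since $\theta^2/\Lambda\le16d^{-\alpha}$, its threshold $u$ satisfies $tu\le C\theta^2/L^3$. So for all $x\in\mathcal A$ outside a set of probability $2d^{-3}$,

$$\nu\big(|t\xi'\Pi^\perp x|>C\theta^2/L^3\big)\le2e^{-\theta^2}.$$

Also $|t\xi'\Pi^\perp x|\le2t\|x\|\le d^2$ on $\mathcal A$.

Now take $\ell=\lceil\theta^2/L^2\rceil\ge L^2$. In

$$\varphi(tx)=\mathbb E_\nu\big[e^{\mathrm it\xi'\Pi x}e^{\mathrm it\xi'\Pi^\perp x}\big],$$

replace the second factor by its Taylor polynomial of degree $\ell-1$. For these $x$, the error is at most

$$\frac{\mathbb E_\nu|t\xi'\Pi^\perp x|^\ell}{\ell!}\le e^{-\ell}+2e^{-\theta^2}d^{2\ell}\le d^{-3}.$$

The Taylor polynomial is a sum of at most $d^\ell$ monomials in the coordinates of $\xi/2$. Each monomial is bounded by one and does not depend on $x$. Its coefficient is at most $d^{2\ell}$ in modulus on $\mathcal A$. Applying (14) to each monomial bounds the total contribution on $\mathcal A_t$ by

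$$d^{3\ell}e^{-\theta^2}\le e^{6\theta^2/L-\theta^2}\le d^{-3}.$$

Adding the exceptional sets gives $\mathbb E[\mathbf 1_{\mathcal A}|\varphi(tx)|]\le Cd^{-3}$. Summing over the $O(L)$ classes completes the proof. ∎
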